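# Conditioning of Planar Conjugate Gradient Directions: The Golden Ratio Is the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar conjugate gradient (CG) methods solve a symmetric indefinite system by steps along mutually conjugate lines and planes. We determine, in exact arithmetic, how well conditioned the matrix $P$ of their directions can be. Let $\kappa$ be the condition number of the system and let $\varphi=(1+\sqrt5)/2$. In every dimension, the steps and the basis within each step can be chosen so that $\kappa(P)\le\varphi\kappa+8$. For every $\kappa\ge19$, a system of order four with condition number at most $\kappa$ forces $\kappa(P)\ge\varphi\kappa-15$ for all such choices. Our choice of steps uses all the Lanczos coefficients, but a bounded look-ahead brings the leading constant arbitrarily close to $\varphi$. If steps of dimension up to $\ell\ge2$ are allowed, the optimal worst-case bound has order $\kappa/\sqrt{\min\{\ell,\kappa\}}$. By comparison, the threshold proposed for Fasano's Algorithm FLR can give $\kappa(P)\ge\kappa^4/\sqrt2$.

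**Key Words.** Planar conjugate gradient, indefinite matrices, condition number, pivoting, look-ahead, lower bounds.

## 1. Introduction

In this paper we study the directions that conjugate gradient methods generate for the system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is *symmetric*, *indefinite* and *nonsingular*. The CG method breaks down on (1) at a direction $p_k$ with $p_k^TAp_k=0$. The planar methods of Luenberger (Ref. 1), Hestenes (Ref. 2) and Fasano (Ref. 3) pass such a direction by searching over a plane. Each of them needs a test to choose between a line and a plane. Algorithm FLR of Ref. 3 takes the ordinary CG step when

$$|p_k^TAp_k|\ge\epsilon_k\|p_k\|^2. \tag{2}$$

The analysis in Ref. 3 ends with the assertion that, for suitable $\epsilon_k$, the directions are uniformly linearly independent, so that the matrix $P$ formed by them has a bounded condition number. No explicit bound is given. The question matters in optimization, where the same directions are used to construct descent and negative curvature directions (Refs. 4, 5). We ask for the best bound that *any* test can achieve.

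Let $r_1=b-Ax_1\neq0$ and $\mathcal K_k=\operatorname{span}\{r_1,\dots,A^{k-1}r_1\}$, and let $N=\dim\mathcal K_n$. Given an integer $\ell\ge2$, we call an $n\times N$ matrix $P=[P_1\cdots P_\nu]$ an *$\ell$-basis* if

- each block $P_i$ has at most $\ell$ columns;
- for each $i$, the columns of $[P_1\cdots P_i]$ are a basis of one of the spaces $\mathcal K_k$;
- $P_i^TAP_j=0$ for $i\ne j$.

A *planar basis* is a 2-basis. Every completed run of Algorithm FLR produces one (Ref. 3, Theorems 2.1 and 2.2). Define

$$\Phi_\ell(\kappa)=\sup\ \min\{\kappa(P):\ P\text{ is an }\ell\text{-basis}\},$$

where the supremum is over all $n$, all systems (1) with $\kappa(A)\le\kappa$, and all $r_1\ne0$. A lower bound on $\Phi_2$ applies to every test, however expensive, and to every normalization of the directions. We prove the following.

- With $\varphi=(1+\sqrt5)/2$ and $\kappa\ge19$,
$$\varphi\kappa-15\le\Phi_2(\kappa)\le\varphi\kappa+8.$$
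The upper bound is obtained with the steps that minimize the sum of the squared residual norms.
- For $\ell,\kappa\ge2$, the value $\Phi_\ell(\kappa)$ is within absolute constant factors of $\kappa/\sqrt{\min\{\ell,\kappa\}}$. Moreover, $\Phi_\ell(\kappa)\sim2\kappa/\sqrt\ell$ when $\ell\to\infty$ and $\kappa/\ell\to\infty$.
- For $\kappa\ge4$, the threshold of Ref. 3 can give $\kappa(P)\ge\kappa^4/\sqrt2$. If $\epsilon_1$ is chosen without reference to $r_1$, then in the worst case Algorithm FLR either breaks down or gives $\kappa(P)\ge\kappa^2/(4\sqrt2)$.

The closest earlier work concerns particular pivoting rules. Planar steps are the $2\times2$ pivots in a block factorization of the Lanczos matrix. Bunch's rule (Ref. 6) keeps the element growth bounded, and its stability is analyzed in Refs. 7, 8. Bounded growth already suggests the order $O(\kappa)$ for planar steps; our contribution in that case is the optimal constant over all rules. The number $1/\varphi$ also occurs in Ref. 6, as the parameter that optimizes a growth estimate, which is a different problem. The idea of choosing the steps by comparing residual norms is due to Bank and Chan (Ref. 9).

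For indefinite systems, Refs. 10, 11 bound the *best* of several Galerkin residuals. Here we need a bound on a *sum* over all the steps performed. For general nested Galerkin spaces, Refs. 12, 13 bound the triangular factors by a power of the number of blocks, and Ref. 13 shows that uniformly bounded projections do not give a dimension-free estimate. Our bounds are dimension-free because they use the tridiagonal structure.

We write $\|\cdot\|$ for the Euclidean vector norm and the induced matrix norm, and $\kappa(\cdot)$ for the ratio of the extreme singular values. The largest and smallest moduli of the eigenvalues of $A$ are $\lambda_M$ and $\lambda_m$, and $x^*$ solves (1). Absolute values of vectors and matrices are taken entrywise, $e_j$ is a coordinate vector, and $[k,n]=\{k,\dots,n\}$. Arithmetic is exact throughout.

Sections 2.1 and 2.2 reduce the problem to an inequality for residuals. Section 2.3 treats planar steps, Section 2.4 longer steps, and Section 2.5 the test (2). Section 3 contains the conclusions.

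## 2. Conditioning of the Conjugate Directions

We express all vectors in the orthonormal Lanczos basis of $\mathcal K_N$, and divide $A$ by $\lambda_M$ and $r_1$ by its norm. This leaves $\kappa(P)$ unchanged. Hence we may assume that $N=n$, that $r_1=e_1$, and that $A=T$ is tridiagonal, with diagonal entries $\alpha_j$, off-diagonal entries $\beta_j>0$, and

$$\|T\|\le1,\qquad\|T^{-1}\|\le\kappa. \tag{3}$$

Set $\beta_n=0$. The upper bounds below do not require $T$ to be indefinite.

Define $\pi,\psi\in\mathbb R^n$ by

$$\pi_1=1,\qquad (T\pi)_j=0\quad(j<n),\qquad T\psi=e_1.$$

Summing $\pi_i(T\psi)_i-\psi_i(T\pi)_i$ over $i\le j$ gives

$$\beta_j(\pi_j\psi_{j+1}-\pi_{j+1}\psi_j)=1,\qquad1\le j<n. \tag{4}$$

In particular, no two consecutive entries of $\pi$ vanish. Using (4), multiplication by $T$ verifies the classical formula

$$(T^{-1})_{ij}=\pi_i\psi_j,\qquad i\le j. \tag{5}$$

The leading submatrix of $T$ of order $j-1$ is nonsingular exactly when $\pi_j\ne0$. In that case there is a unique $z\in\mathcal K_{j-1}$ whose residual $r_j=e_1-Tz$ is orthogonal to $\mathcal K_{j-1}$. This residual is a multiple of $e_j$ and $\pi^Tr_j=1$, so $r_j=e_j/\pi_j$ (see also Ref. 11). We introduce the *weights*

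$$w_j=1/\pi_j^2=\|r_j\|^2,\qquad w(C)=\sum_{j\in C}w_j,$$

with $w_j=\infty$ if $\pi_j=0$.

### 2.1. Best Condition Number for a Given Sequence of Steps

Let $1=c_1<\dots<c_\nu$ be the first column indices of the blocks of an $\ell$-basis, and set $c_{\nu+1}=n+1$. A *window* is a set of $\ell$ consecutive integers. The set $C=\{c_2,\dots,c_\nu\}$ meets every window contained in $[2,n]$. Any subset of $[2,n]$ with this property will be called a *pattern*.

A pattern comes from an $\ell$-basis exactly when its weight is finite. Indeed, $P^TTP$ is nonsingular and block diagonal, which forces $\pi_j\neq0$ for $j\in C$. Conversely, if $\pi_j\ne0$, the projector onto $\mathcal K_{j-1}$ along $(T\mathcal K_{j-1})^\perp$ exists and is given by

$$\Pi_jx=\sum_{i<j}\Big(x_i-\frac{\pi_i}{\pi_j}x_j\Big)e_i, \tag{6}$$

because the first $j$ entries of $x-\Pi_jx$ are then proportional to those of $\pi$. With $\Pi_1=0$ and $\Pi_{n+1}=I$, the $\ell$-bases with pattern $C$ are exactly those in which $P_i$ is a basis of the range of $\Pi_{c_{i+1}}-\Pi_{c_i}$.

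For any set $C\subseteq[2,n]$ of finite weight, let $H_C$ be the $n\times n$ matrix with

$$(H_C)_{ji}=\pi_i/\pi_j\quad\text{for } j\in C,\ i<j,$$

and all other entries zero. A diagonal similarity with entries $\pm1$ turns $H_C$ into $|H_C|$.

The scaling in the next lemma comes from the theory of optimally scaled 2-cyclic matrices (Refs. 14, 15). The lemma does not use (3).

**Lemma 2.1.** Let $C$ be a pattern of finite weight. The least value $\kappa_C$ of $\kappa(P)$ over the $\ell$-bases with pattern $C$ equals $\|I+2H_C\|$. Consequently,

$$\max\Big\{2\|H_C\|,\ \sqrt{1+4w(C)}\Big\}\le\kappa_C\le1+2\|H_C\|. \tag{7}$$

**Proof.** Let $D$ be the diagonal matrix equal to $(-1)^i$ on the $i$-th block of indices. By (6), every basis with pattern $C$ satisfies

$$S:=PDP^{-1}=\sum_{i=1}^\nu(-1)^i(\Pi_{c_{i+1}}-\Pi_{c_i})=(I+2H_C^T)D.$$

Hence $\kappa(P)\ge\|S\|=\|I+2H_C\|$.

The blocks of $Q=P^{-T}$ are $Q_i=TP_i(P_i^TTP_i)^{-1}$. Their nonzero rows have indices in $[c_i,c_{i+1}]$, so $Q_i^TQ_j=0$ for $|i-j|\ge2$. Change the basis within each block so that $Q_i^TQ_i=I$. Then $Q^TQ=I+E$ with $DED=-E$. If $z$ is an eigenvector for the largest eigenvalue of $Q^TQ$, then $Dz$ is one for the smallest. Since $S^TQDz=Qz$,

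$$\|S\|\ge\|Qz\|/\|QDz\|=\kappa(Q)=\kappa(P).$$

This proves the formula. The lower bounds in (7) follow from $\|I+2H_C\|=\|I+2|H_C|\|$ and from the first column of $I+2H_C$. The upper bound is the triangle inequality. $\square$

### 2.2. From Sums of Residuals to the Condition Number

For $x\in\mathbb R^n$ we write $U_j=\sum_{i<j}|\pi_ix_i|$, $1\le j\le n+1$. Triangular truncation can increase the norm of a general matrix. For $T^{-1}$ it does not, provided that the diagonal is halved.

**Lemma 2.2.** For every $x\in\mathbb R^n$,

$$\sum_{j=1}^n\psi_j^2U_j^2\le\sum_{j=1}^n\psi_j^2\Big(\frac{U_j+U_{j+1}}2\Big)^2\le\kappa^2\|x\|^2.$$

**Proof.** Let $L\neq0$ be lower triangular, with $L_{ji}=|\psi_j\pi_i|$ for $i<j$ and $L_{jj}=|\psi_j\pi_j|/2$. The middle sum is $\|L|x|\|^2$, so it suffices to prove that $\sigma:=\|L\|\le\kappa$.

Take nonnegative unit vectors $u,v$ with $Lu=\sigma v$ and $L^Tv=\sigma u$. Then $u_i=|\pi_i|\xi_i$ and $v_j=|\psi_j|\omega_j$, where

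$$\sigma\xi_i=\tfrac12|\psi_i|v_i+\sum_{j>i}|\psi_j|v_j,\qquad\sigma\omega_j=\tfrac12|\pi_j|u_j+\sum_{i<j}|\pi_i|u_i.$$

Both sequences are nonnegative, $\xi$ is nonincreasing, and $\omega$ is nondecreasing. Define unit vectors $f,g$ by $f_i=\pi_i\xi_i$ and $g_j=\psi_j\omega_j$, and put $z_i=\pi_i\psi_i$. By (5),

$$f^TT^{-1}g=v^TLu+\frac12\sum_{i,j}z_iz_j\,\omega_{\min\{i,j\}}\,\xi_{\max\{i,j\}}.$$

With $\omega_0=\xi_{n+1}=0$, the double sum equals

$$\sum_{i\le j}(\omega_i-\omega_{i-1})(\xi_j-\xi_{j+1})(z_i+\dots+z_j)^2\ge0.$$

Therefore $\sigma\le f^TT^{-1}g\le\kappa$. $\square$

For an interval $J\subseteq[2,n]$, let $Y(J)$ be the least weight of a subset of $J$ that meets all the windows contained in $J$. It is finite. Put $Y_k=Y([k,n])$.

**Lemma 2.3.** Suppose that, for some $\theta,\eta\ge0$,

$$Y_k\le\theta^2\sum_{j\ge k}\psi_j^2+\eta\,|\psi_{k-1}/\pi_{k-1}| \tag{8}$$

whenever $k\in[2,n]$ and $\pi_{k-1}\ne0$. Let $F\subseteq[2,n]$ have finite weight, and let $C$ have least weight among the patterns containing $F$. Then

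$$\|H_C\|\le\sqrt\ell+\big(\ell+\theta^2\kappa^2+2\eta\kappa+\|H_F\|^2\big)^{1/2}. \tag{9}$$

**Proof.** We may assume $C\ne\emptyset$. For $2\le k\le\max C$, let $k^+$ be the first element of $C\cap[k,n]$. Replace $C\cap[k,n]$ by the union of $F\cap[k,n]$, a set attaining $Y_k$, and either one of the indices $k-1$, $k^+$. For $k=2$ the last index is not needed.

The result is again a pattern containing $F$. Indeed, a window that starts before $k$ and meets $C\cap[k,n]$ contains both $k-1$ and $k^+$. By the minimality of $C$,

$$w(C\cap[k,n])\le Y_k+w(F\cap[k,n])+\min\{w_{k-1},w_{k^+}\}. \tag{10}$$

Put $h=\|H_C\|$ and choose a unit vector $x\ge0$ with $\||H_C|x\|=h$. Summation by parts gives

$$h^2=\sum_{j\in C}w_jU_j^2=\sum_{k=2}^{\max C}(U_k^2-U_{k-1}^2)\,w(C\cap[k,n]),$$

where $U_k^2-U_{k-1}^2=|\pi_{k-1}|x_{k-1}(U_{k-1}+U_k)$. The terms with $\pi_{k-1}=0$ vanish. In the others we insert (10) and (8).

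By Lemma 2.2 and the Cauchy–Schwarz inequality, the terms $Y_k$ contribute at most

$$\theta^2\sum_j\psi_j^2U_j^2+\eta\sum_jx_j|\psi_j|(U_j+U_{j+1})\le\theta^2\kappa^2+2\eta\kappa.$$

The set $F$ contributes $\sum_{j\in F}w_jU_j^2\le\|H_F\|^2$.

Finally, the minimum in (10) is at most $\sqrt{w_{k^+}}/|\pi_{k-1}|$, and each element of $C$ equals $k^+$ for at most $\ell$ values of $k$. These terms therefore contribute at most

$$2\sum_kx_{k-1}\sqrt{w_{k^+}}\,U_{k^+}\le2\sqrt\ell\,h.$$

Thus $h^2\le\theta^2\kappa^2+2\eta\kappa+\|H_F\|^2+2\sqrt\ell\,h$, which gives (9). $\square$

To verify (8) we use linear programming duality. The incidence matrix of the windows against the indices of finite weight has consecutive ones in each row. It is therefore totally unimodular, and the covering problem has the same value as its linear relaxation (Ref. 16, Chapter 19). Hence, with $W$ ranging over the windows in $J$,

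$$Y(J)=\max\Big\{\sum_Wy_W:\ y\ge0,\ \ \pi_j^2\sum_{W\ni j}y_W\le1\ \text{ for all } j\in J\Big\}. \tag{11}$$

### 2.3. Optimal Constant for Planar Steps

In this section $\ell=2$, so the windows are the edges of a path. To each feasible point of (11) we associate a polygonal line inscribed in the unit sphere. This line will supply test vectors for the inequality $\|T\|\le1$.

#### 2.3.1. A construction on the sphere

**Lemma 2.4.** Let $y_1,\dots,y_m$ be positive, with $y_j\ne y_{j+1}$, and put $y_0=y_{m+1}=0$. There are unit vectors $\zeta_1,\dots,\zeta_{m+1}\in\mathbb R^3$, vectors $\gamma_1,\dots,\gamma_{m+1}\in\mathbb R^3$, and numbers $0<E_j\le y_j$ such that

$$\langle\gamma_j,\zeta_{j+1}-\zeta_j\rangle=\langle\gamma_{j+1},\zeta_{j+1}-\zeta_j\rangle=2E_j\quad(1\le j\le m),\qquad\langle\gamma_1,\zeta_1\rangle=-E_1, \tag{12}$$

$$\sum_{j=1}^{m+1}\frac{\|\gamma_j\|^2}{y_{j-1}+y_j}\le\varphi^2\sum_{j=1}^m(2E_j-y_j). \tag{13}$$

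**Proof.** Regard $y_j$ as the load on the edge that joins the vertices $j$ and $j+1$. We call $\|\gamma_j\|^2/(y_{j-1}+y_j)$ the *cost* of vertex $j$, and $\varphi^2(2E_j-y_j)$ the *credit* of edge $j$.

*Step 1: the vectors.* Let positive parameters $u_j,E_j$ be given, and put $X_j=1+u_j^2$. For two adjacent edges with parameters $u,u'$ write $\delta=\max\{0,1-uu'\}$.

Start with unit vectors $\zeta_1,n_1$ such that $\langle n_1,\zeta_1\rangle=-1/\sqrt{X_1}$. Given $\zeta_j,n_j$ with the analogous property, the vector $\zeta_{j+1}=\zeta_j+2n_j/\sqrt{X_j}$ has norm one, and

$$n_j=(\zeta_{j+1}+u_jo)/\sqrt{X_j}$$

for a unit vector $o\perp\zeta_{j+1}$. If $j<m$, choose a unit vector $o'\perp\zeta_{j+1}$ with $\langle o,o'\rangle=\min\{1,1/(u_ju_{j+1})\}$, and set

$$n_{j+1}=(-\zeta_{j+1}+u_{j+1}o')/\sqrt{X_{j+1}}.$$

Then $\langle n_j,n_{j+1}\rangle=-\delta/\sqrt{X_jX_{j+1}}$.

At each vertex, let $\gamma$ be the shortest vector with $\langle\gamma,n_j\rangle=E_j\sqrt{X_j}$ for the incident edges $j$. This gives (12). At an end vertex $\|\gamma\|^2=E^2X$, and at an inner vertex

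$$\|\gamma\|^2=(1+q)(E^2X+E'^2X'+2\delta EE'),\qquad q=\frac{\delta^2}{XX'-\delta^2}. \tag{14}$$

If $\delta>0$, then $XX'-\delta^2=(u+u')^2$.

*Step 2: the parameters.* An edge with no heavier neighbor is a *peak*, and an edge with two heavier neighbors is a *valley*. Any other edge has exactly one heavier neighbor, its *parent*. It is then called a *child*, and its *ratio* $s\in(0,1)$ is its load divided by that of its parent. Define the nondecreasing function

$$\bar u(s)=5/9\quad(0\le s\le1/2),\qquad\bar u(s)=(s/5)^{1/4}\quad(1/2<s\le1).$$

An edge is either *full*, with $E=y$ and credit $\varphi^2y$, or *half*, with $E=y/2$ and credit zero. We assign the parameters by Table 1, proceeding downward from the peaks.

**Table 1.** Parameters of the edges. For a peak, $s^*$ is the largest ratio of its children, or $0$ if it has none.

| Edge | Type | $u$ |
|---|---|---|
| peak | full | $\bar u(s^*)$ |
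| valley | half | $9/5$ |
| child of a half edge | full | $1$ |
| child of a full edge, $s\le1/9$ | half | $9/5$ |
| child of a full edge, $1/9<s\le1/3$ | full | $10/9$ |
| child of a full edge, $1/3<s\le1/2$ | full | $8/9$ |
| child of a full edge, $s>1/2$ | full | $(5s)^{-1/4}$ |

Every child has $u\ge5^{-1/4}=\bar u(1)$. Hence every full edge satisfies

$$u\ge\bar u(s)\quad\text{for the ratio $s$ of each of its children.} \tag{15}$$

Put $R=E^2X/y^2$. Then $R=X\ge106/81$ on a full edge, and $R=a:=53/50$ on a half edge. Since all edges have $u\ge5/9$, we have $\delta=q=0$ at each inner vertex incident to a half edge.

*Step 3: descending from an edge.* Take an edge that is not a valley, with load $y$ and parameters $u,X,R$. Choose an endpoint that it does not share with a parent. From this endpoint, walk away from the edge through successive children, stopping at the end of the path or just before a valley. Let $yB$ be the total cost of the vertices met, including the first, minus the total credit of the children traversed. We claim that

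$$B\le R. \tag{16}$$

We use induction on the number of children traversed. If the starting vertex is an end of the path, then $B=R$. If the next edge is a valley of load $sy$, then $B=(R+as^2)/(1+s)\le R$. Otherwise the next edge is a child of ratio $s$, to which (16) applies. There are three cases.

(a) *The parent is half.* Then

$$B\le\frac{a+2s^2}{1+s}+s(2-\varphi^2).$$

The right side is convex in $s$, equals $a$ at $s=0$, and is less than $1$ at $s=1$. So $B\le a$.

(b) *The parent is full and the child is half.* Here $s\le1/9$, so $a(1+2s)\le11a/9<106/81\le X$. Therefore

$$B\le\frac{X+as^2}{1+s}+as=X+\frac{s\,[a(1+2s)-X]}{1+s}\le X.$$

(c) *Both edges are full.* Let $u',X'$ belong to the child. By (14), the common vertex has cost $yG$, where

$$G=(1+q)\frac{X+s^2X'+2\delta s}{1+s}.$$

Thus $B-X\le\Gamma(u,u',s):=G-X+s(X'-\varphi^2)$. We have

$$(1+s)(G-X)=qX-sX+(1+q)(s^2X'+2\delta s).$$

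The quantities $\delta$, $q$ and $qX=\delta^2/(X'-\delta^2/X)$ are nonincreasing in $u$, so $\Gamma$ is nonincreasing in $u$. By (15), it suffices to prove $\Gamma\le0$ for $u=\bar u(s)$.

Suppose first that $s\le1/2$, so that $u=5/9$. For fixed $u,u'$, the function $\Gamma$ is convex in $s$, because $X+X'>2\delta$. It is therefore enough to check the endpoints of the two intervals in Table 1. This is done in Table 2.

**Table 2.** Endpoint values for $u=5/9$, $X=106/81$.

| $u'$ | $s$ | $1+q$ | $G/(1+q)$ | $\Gamma$ |
|---|---|---|---|---|
| $10/9$ | $1/9$ | $19186/18225$ | $1865/1458$ | $<-0.004$ |
| $10/9$ | $1/3$ | $19186/18225$ | $1321/972$ | $<-0.005$ |
| $8/9$ | $1/3$ | $15370/13689$ | $1345/972$ | $<-0.030$ |
| $8/9$ | $1/2$ | $15370/13689$ | $733/486$ | $<-0.029$ |

Suppose now that $s>1/2$. Put $g=1/\sqrt5$, $t=\sqrt s$ and $\sigma=t+1/t\ge2$. Then $u^2=gt$, $u'^2=g/t$ and $\delta=1-g$, so that

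$$q=\frac{(1-g)^2}{(u+u')^2}\le q_0:=\frac{(1-g)^2}{4g}<1.$$

Since $X+s^2X'+2\delta s=(1+s)^2+gt(1-t)^2$, we obtain

$$\begin{aligned}\frac{X+sX'+G}{1+s}&=1+\frac{2g}\sigma+(1+q)\Big(1+\frac{g(\sigma-2)}{\sigma^2}\Big)\\&\le2+q_0+\frac{4g(\sigma-1)}{\sigma^2}\ \le\ 2+q_0+g=\varphi^2.\end{aligned}$$

Equivalently,

$$\Gamma\le\varphi^2-2X\qquad\text{for } u=\bar u(s),\ s>1/2. \tag{17}$$

Here $X>1+1/\sqrt{10}>\varphi^2/2$, so $\Gamma<0$. This completes the proof of (16).

*Step 4: summing over the peaks.* Let $B_1,B_2$ belong to the two walks from a peak of load $y$. If $s^*\le1/2$, then (16) gives $B_1+B_2\le212/81<\varphi^2$. If $s^*>1/2$, then (17) gives $B\le\varphi^2-X$ on the side of a child with ratio $s^*$, and (16) gives $B\le X$ on the other side. In both cases, $y(B_1+B_2)$ is at most the credit $\varphi^2y$ of the peak.

The walks from the peaks meet every vertex and every child exactly once, and valleys have zero credit. Summing over the peaks proves (13). $\square$

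#### 2.3.2. Upper bound

**Proposition 2.1.** For $\ell=2$, inequality (8) holds with $\theta=\varphi/2$ and $\eta=\sqrt2$.

**Proof.** Since $Y_n=0$, let $k<n$. By (11), we must bound $\sum_{j=k}^{n-1}y_j$ for $y\ge0$ satisfying

$$\pi_j^2(y_{j-1}+y_j)\le1\quad(k\le j\le n),\qquad y_{k-1}=y_n=0. \tag{18}$$

By continuity, we may assume that $y_k,\dots,y_{n-1}$ are positive and distinct. Apply Lemma 2.4 to the path with vertices $k,\dots,n$, and put

$$\Theta=\sum_{i,j\ge k}T_{ij}\langle\pi_i\gamma_i,\psi_j\zeta_j\rangle.$$

From $\|T\|\le1$, (18) and (13),

$$\Theta\le\frac1{\varphi^2}\sum_{j\ge k}\pi_j^2\|\gamma_j\|^2+\frac{\varphi^2}4\sum_{j\ge k}\psi_j^2\le\sum_{j=k}^{n-1}(2E_j-y_j)+\frac{\varphi^2}4\sum_{j\ge k}\psi_j^2. \tag{19}$$

On the other hand, $\alpha_j\psi_j=-\beta_{j-1}\psi_{j-1}-\beta_j\psi_{j+1}$ for $j\ge2$. We use this to eliminate the diagonal of $T$ from $\Theta$. By (12) and (4),

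$$\begin{aligned}\Theta&=\sum_{j=k}^{n-1}2E_j\beta_j(\pi_j\psi_{j+1}-\pi_{j+1}\psi_j)-\beta_{k-1}\psi_{k-1}\pi_k\langle\gamma_k,\zeta_k\rangle\\&=2\sum_{j=k}^{n-1}E_j+E_k\beta_{k-1}\pi_k\psi_{k-1}.\end{aligned} \tag{20}$$

It remains to bound the last term. By (18), both $|\pi_k|$ and $|\pi_{k+1}|$ are at most $y_k^{-1/2}$. Since $\alpha_k^2+\beta_k^2\le1$,

$$\beta_{k-1}|\pi_{k-1}|=|\alpha_k\pi_k+\beta_k\pi_{k+1}|\le\sqrt{2/y_k}.$$

As $E_k\le y_k$, the last term of (20) has modulus at most $\sqrt2\,|\psi_{k-1}/\pi_{k-1}|$. Comparing (19) with (20) gives the result. $\square$

We return to the original scaling to state the main upper bound.

**Theorem 2.1.** Let $A$ be symmetric and nonsingular, with $\kappa(A)\le\kappa$, and let $r_1\ne0$. Choose the CG steps and planar steps so as to minimize $\sum_{j\in C}\|r_j\|^2$. Then there is a planar basis with these steps such that

$$\kappa(P)\le\varphi\kappa+8. \tag{21}$$

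Moreover,

$$\sum_{j\in C}\|r_j\|^2\le\frac{\varphi^2}4\lambda_M^2\|x^*-x_1\|^2+\|r_1\|^2. \tag{22}$$

**Proof.** Apply Lemma 2.3 with $F=\emptyset$ and the constants of Proposition 2.1. Since $(\eta/\theta)^2=8/\varphi^2>2$,

$$\|H_C\|\le\sqrt2+\theta\kappa+\eta/\theta.$$

Now (7) gives (21), because $1+2\sqrt2+4\sqrt2/\varphi<8$.

For (22), take $k=2$ in (8). Then use $\sqrt2|\psi_1|\le\varphi^2\psi_1^2/4+1$ and $\|\psi\|=\lambda_M\|x^*-x_1\|/\|r_1\|$. $\square$

The steps in Theorem 2.1 depend on all the Lanczos coefficients. A bounded look-ahead gives almost the same leading constant.

**Corollary 2.1.** For each integer $M\ge2$, there is a rule that selects the type of step $k$ from the first $k+2M$ Lanczos iterations and, under the assumptions of Theorem 2.1, yields a planar basis with

$$\kappa(P)\le\Big(\varphi^2+\frac{4M}{(M-1)^2}\Big)^{1/2}\kappa+2\sqrt M+8.$$

**Proof.** Divide $[2,n]$ into consecutive groups of $M$ indices, ignoring an incomplete last group. Let $F$ contain one index of least weight from each group, and let $C$ have least weight among the patterns containing $F$. The minimization splits at the elements of $F$, which gives the stated look-ahead.

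Let $j\in F$ belong to the group $J$. Lemma 2.5 below, applied with $\ell=M$, gives $w_j\le M(M-1)^{-2}\sum_{i\in J}\psi_i^2$. Since $|\pi_i|\le|\pi_j|$ on $J$, every $x\in\mathbb R^n$ satisfies

$$\sqrt{w_j}\,U_j\le\sqrt{w_j}\,U_{\min J}+\sum_{i\in J}|x_i|\le\frac{\sqrt M}{M-1}\Big(\sum_{i\in J}\psi_i^2U_i^2\Big)^{1/2}+\Big(M\sum_{i\in J}x_i^2\Big)^{1/2}.$$

By Lemma 2.2, $\|H_F\|\le\sqrt M\kappa/(M-1)+\sqrt M$. Insert this in (9), apply the triangle inequality in $\mathbb R^2$, and conclude as in Theorem 2.1. $\square$

#### 2.3.3. A matching example of order four

**Theorem 2.2.** For every $\kappa\ge19$, there are a symmetric indefinite $A\in\mathbb R^{4\times4}$ with $\kappa(A)\le\kappa$ and a residual $r_1$ such that every planar basis satisfies

$$\kappa(P)\ge\varphi(\kappa-9)>\varphi\kappa-15.$$

Furthermore, no choice of steps satisfies (22) on all systems with a constant smaller than $\varphi^2/4$.

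**Proof.** Define $s,t>0$ by $s^2=(5-\sqrt5)/10$ and $t^2=(5+\sqrt5)/20$. Then

$$s^2+2t^2=1,\qquad t(s+t/\sqrt2)=\varphi/(2\sqrt2).$$

Let $\mu=1/(\kappa-9)\le1/10$, $\rho=2\sqrt2\mu/\varphi$ and $\alpha=-\mu\rho/t$. Take $r_1=e_1$ and

$$A=\begin{pmatrix}\alpha&\mu/t&0&0\\ \mu/t&-s&t&0\\0&t&0&t\\0&0&t&s\end{pmatrix}.$$

The first three rows give $\pi=(1,\rho,-\rho/\sqrt2,-\rho)^T$. Hence $(w_2,w_3,w_4)=(1,2,1)/\rho^2$. A pattern contains either $3$ or both $2$ and $4$. Therefore

$$w(C)\ge2/\rho^2=\varphi^2/(4\mu^2), \tag{23}$$

and (7) yields $\kappa(P)\ge\varphi/\mu$.

We now estimate $\kappa(A)$. The trailing block $A'$ of order three has eigenvalues $-1,0,1$ and unit null vector $z=(t,s,-t)^T$. In particular, $A$ is indefinite. Since $1/t<1.67$ and $|\alpha|<2.91\mu^2$, we have $\|A\|\le1+2\mu$.

Write $(1/t,0,0)^T=z+o$, where $o\perp z$ and $1+\|o\|^2=1/t^2<2.77$. Decompose $v\in\mathbb R^4$ as $v=(v_1,\,v_2z+\hat v)$ with $\hat v\perp z$. On $z^\perp$, the matrix $A'$ is its own inverse. Thus $Ax=v$ has the solution $x=(\xi_1,\,\xi_2z+\hat x)$, where

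$$\xi_1=v_2/\mu,\qquad\hat x=A'(\hat v-v_2o),\qquad\xi_2=v_1/\mu-\alpha v_2/\mu^2-o^T\hat x.$$

It follows that

$$v^TA^{-1}v=\frac{2v_1v_2}\mu-\frac\alpha{\mu^2}v_2^2+(\hat v-v_2o)^TA'(\hat v-v_2o).$$

Hence $\|A^{-1}\|\le1/\mu+2.91+2.77$, and

$$\kappa(A)\le(1+2\mu)(1/\mu+5.7)\le1/\mu+9=\kappa.$$

Finally, $\lambda_M\|x^*-x_1\|\le\kappa$. Letting $\kappa\to\infty$ in (23) proves the last assertion. $\square$

### 2.4. Steps of Higher Dimension

We next determine the gain from replacing planes by subspaces of dimension up to $\ell$.

**Lemma 2.5.** Under (3), for every $\ell\ge2$ and every interval $J\subseteq[2,n]$,

$$Y(J)\le\frac\ell{(\ell-1)^2}\sum_{j\in J}\psi_j^2.$$

**Proof.** Let $y$ attain the maximum in (11), and put $Z_j=\sum_{W\ni j}y_W$. Then $\sum_jZ_j^2\pi_j^2\le\sum_jZ_j=\ell Y(J)$.

Each window contains $\ell-1$ pairs $\{j,j+1\}$. The sum of $y_W$ over the windows containing a given pair is at most $\min\{Z_j,Z_{j+1}\}$. Thus (4) gives

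$$(\ell-1)Y(J)\le\sum_{j,\,j+1\in J}\beta_j\big(Z_j|\pi_j||\psi_{j+1}|+Z_{j+1}|\pi_{j+1}||\psi_j|\big).$$

The off-diagonal part of $T$ is $(T-DTD)/2$ with $D=\operatorname{diag}((-1)^j)$, so its norm is at most one. The right side is therefore at most $(\ell Y(J))^{1/2}(\sum_{j\in J}\psi_j^2)^{1/2}$. $\square$

**Theorem 2.3.** For $\ell\ge2$ and $\kappa>1$,

$$\max\Big\{\frac{2(\kappa-1)}{\sqrt\ell},\ \sqrt{2(\kappa-1)}\Big\}\le\Phi_\ell(\kappa)\le\frac{2\sqrt\ell}{\ell-1}\,\kappa+4\sqrt\ell+1. \tag{24}$$

Consequently, $\Phi_\ell(\kappa)$ has order $\kappa/\sqrt{\min\{\ell,\kappa\}}$, uniformly for $\ell,\kappa\ge2$. If $\ell\to\infty$ and $\kappa/\ell\to\infty$, then $\Phi_\ell(\kappa)\sim2\kappa/\sqrt\ell$.

**Proof.** By Lemma 2.5, we may apply Lemma 2.3 with $\theta=\sqrt\ell/(\ell-1)$, $\eta=0$ and $F=\emptyset$. This gives $\|H_C\|\le\theta\kappa+2\sqrt\ell$, and the upper bound follows from (7).

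For the lower bound, let $\mu=1/\kappa$. Take $T$ of order $n=(\ell+1)M$, with

$$\alpha_j=(-1)^j\mu,\qquad\beta_j=\beta=\tfrac12\sqrt{1-\mu^2}.$$

This matrix is indefinite. Its diagonal part anticommutes with its off-diagonal part $T_0$, so $T^2=\mu^2I+T_0^2$. Since $\|T_0\|\le2\beta$, we have $\kappa(T)\le\kappa$.

The entries of $\pi$ have the signs $+,+,-,-,\dots$, and their moduli satisfy $a_{j+1}=(\mu/\beta)a_j+a_{j-1}$, with $a_0=0$ and $a_1=1$. Hence

$$a_j=\frac{\tau^j-(-\tau)^{-j}}{\tau+1/\tau},\qquad\tau=\sqrt{\frac{\kappa+1}{\kappa-1}}.$$

Let $C$ be any pattern. For $j,j'\in C$ with $M<j\le j'$,

$$\big(|H_C||H_C|^T\big)_{jj'}=\frac{\sum_{i<j}a_i^2}{a_ja_{j'}}=(1+o(1))\frac{\tau^{-(j'-j)}}{\tau^2-1},$$

uniformly as $M\to\infty$. The pattern has $M$ successive elements larger than $M$, and their gaps are at most $\ell$. The Rayleigh quotient at the indicator vector of these elements gives

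$$\|H_C\|^2\ge\frac{1+o(1)}{(\tau^2-1)M}\sum_{i,i'=1}^M\tau^{-\ell|i-i'|}\ \longrightarrow\ \frac{\kappa-1}2\coth\frac{\ell\log\tau}2.$$

Now use (7), the inequality $\log\tau\le1/(\kappa-1)$, and $\coth z\ge\max\{1,1/z\}$ for $z>0$. This proves (24).

For $\kappa\ge2$, put $\ell'=\min\{\ell,\lfloor\kappa\rfloor\}$. Then $\Phi_\ell\le\Phi_{\ell'}\le9\kappa/\sqrt{\ell'}$. The remaining assertions follow from this and (24). $\square$

### 2.5. The Test of Algorithm FLR

Algorithm FLR starts with $p_1=r_1$. If (2) fails, it sets $q_1=Ap_1$ and divides by

$$\Delta_1=(p_1^TAp_1)(q_1^TAq_1)-(p_1^TAq_1)^2.$$

Condition (12) of Ref. 3 requires, in particular,

$$\epsilon_1\le\lambda_m^4\|p_1\|^2/(2\lambda_M\|q_1\|^2). \tag{25}$$

The first step alone can put the algorithm far from the bound (21).

**Proposition 2.2.** Let $\kappa\ge4$ and $A=\operatorname{diag}(-\kappa,-1,1,\kappa)$.

(i) There is a residual $r_1$ for which (25) forces a first CG step, and every planar basis starting with this step has $\kappa(P)\ge\kappa^4/\sqrt2$.

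(ii) Fix any $\epsilon_1>0$. There is a residual $r_1$ for which Algorithm FLR either divides by $\Delta_1=0$, or takes a first step after which every planar basis has $\kappa(P)\ge\kappa^2/(4\sqrt2)$.

**Proof.** Let the unit vector $r_1$ have the squared components

$$\tfrac12(\omega-y,\ 1-\omega-x,\ 1-\omega+x,\ \omega+y),\qquad|y|<\omega,\quad|x|<1-\omega.$$

Then $N=4$, and the moments $m_i=r_1^TA^ir_1$ are

$$m_1=x+\kappa y,\qquad m_2=1+(\kappa^2-1)\omega,\qquad m_3=x+\kappa^3y.$$

Take $\omega=1/2$, $x=0$ and $y=d/\kappa$, with $0<d\le4/\kappa$. Then $m_1=d$ and $m_2=(\kappa^2+1)/2$. If $d\ge\epsilon_1$, the first step is a CG step, so $2\in C$ and $w_2=m_2/d^2-1$. By (7),

$$\kappa(P)\ge\sqrt{m_2}/d\ge\kappa/(\sqrt2\,d).$$

For these residuals (25) implies $\epsilon_1<\kappa^{-3}$, so $d=\kappa^{-3}$ proves (i). If $\epsilon_1\le4/\kappa$, then $d=4/\kappa$ proves (ii).

If $\epsilon_1>4/\kappa$, take instead

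$$\omega=1/(\kappa^2-1),\qquad x=3\kappa\omega,\qquad y=(1-4/\kappa^2)\omega.$$

These values are admissible for $\kappa\ge4$, and they give $(m_1,m_2,m_3)=(4/\kappa,2,\kappa)$. The algorithm selects a planar step, and $\Delta_1=m_1m_3-m_2^2=0$. $\square$

In the last example $p_1$ and $q_1$ are independent although $\Delta_1=0$. Thus Proposition 2.1 of Ref. 3 does not hold for arbitrary thresholds. Also, $p_1^TAp_1=0$ gives $q_1\perp p_1$, contrary to the angle bounds in Proposition 2.3 of Ref. 3. We have used neither statement.

## 3. Conclusions and Perspectives

The best worst-case condition number available to a planar CG method is $\varphi\kappa+O(1)$. The bound holds in every dimension, and dimension four already shows that its leading constant cannot be reduced. Steps of dimension $\ell$ improve it by a factor of order $\sqrt\ell$ until $\ell$ reaches $\kappa$. No fixed bound on the dimension of the steps gives a worst-case order below $\sqrt\kappa$.

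Several questions remain open. For fixed $\ell\ge3$, Theorem 2.3 determines the leading constant only within the factor $\ell/(\ell-1)$. We have not determined the best constant for planar tests that, like (2), must decide as soon as $Ap_k$ is known. Finally, our results concern exact arithmetic, and the effect of rounding errors on the rule of Corollary 2.1 remains to be studied.
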